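# Chaos in Near-Optimal Information Bottleneck Codes and the Price of Simple Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Bottleneck curve gives the least rate at which an unrestricted encoder can keep a given amount of information on a target. We ask what an encoder must look like to come within $\epsilon$ of an interior point of this curve, for an i.i.d. source over finite alphabets. Resample a fraction $\eta$ of the data and encode again. We give a single-letter formula, exact as $\epsilon/\eta\to0$, for the least entropy per sample of the new codeword given the old one. The formula stays positive as $\eta\to0$ unless the point is attained by time sharing hard clusterings, which never happens when $p(x,y)>0$. Outside this exception every near-optimal code is *chaotic*: resampling an $O(\epsilon)$ fraction of the data changes a constant fraction of the codeword. The best encoders that rewrite $s$ bits per resampled symbol then miss the curve by between $c/s$ and $C\log s/s$, against at most $2^{-cs}$ at the exceptional points. At the non-exceptional points we also obtain lower bounds for decision trees and constant-depth circuits, and show that one layer of threshold units stays a constant distance from the curve. The results also hold in rate-distortion theory with a finite distortion measure.

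## 1 Introduction

The Information Bottleneck (IB) of Tishby, Pereira and Bialek [15] compresses a variable $X$ while keeping information on a target $Y$. Gilad-Bachrach, Navot and Tishby [6] gave it an operational meaning: the IB-curve is the optimal tradeoff between the rate of a block code and its accuracy. Their encoder may be any function of the sample. The first of their closing questions is what becomes of the tradeoff when computational complexity is bounded.

There is a reason to expect an obstruction. The solution of the IB problem is usually a *soft* clustering, in which each sample is assigned to a cluster at random. A code is deterministic, so it has to take this randomness from the other samples. However, whatever it reveals about the randomness is wasted rate.

We show that the only way out is to make the assignments extremely sensitive to the data. When the optimal clustering is unique, a near-optimal code applied to two almost identical data sets behaves like two independent runs of that clustering. This holds for every such code, however it was designed.

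Many simple models of computation are stable under small perturbations. For these models we obtain unconditional limits on the tradeoff, with no restriction on the decoder or the block length. For local encoders, decision trees, depth-two circuits and encoders with bounded update cost, the limits are tight up to logarithmic factors.

### 1.1 Summary of Results

All results concern finite i.i.d. sources and interior points of the curve.

- In section 2 we define the instability of a code and a single-letter function $\kappa(\eta)$. Section 3 discusses earlier work.
- In section 4 we prove that the least instability at noise $\eta$, among codes within $\epsilon$ of the curve, is $\kappa(\eta)$ up to an error that vanishes with $\epsilon/\eta$.
- In section 5 we show that $\kappa(0)>0$ exactly at *soft* points, those not attained by time sharing hard clusterings. When the optimal clustering is unique we also find the limiting law of the two encodings.
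- In section 6 we determine, at soft points, the gap to the curve under bounded update cost up to a logarithmic factor, and derive the circuit lower bounds. At the other points the gap is exponentially small in the update cost.
- In section 7 we carry the results over to rate-distortion theory.

### 1.2 Preliminaries and Notation

The pairs $(X_i,Y_i)$ are i.i.d. with law $p(x,y)$ on finite alphabets, and $p_{\min}=\min_x p(x)>0$. Logarithms are to base 2, $h_2$ is the binary entropy, and $\|\cdot\|$ is the $\ell_1$ norm. The IB-function is
$$R^{(I)}(I_Y)=\min\{I(X;T):\ I(Y;T)\ge I_Y,\ Y-X-T\}.$$
It is convex and non-decreasing, and the minimum is attained by a finite $T$ [6]. We fix a level $0<I_Y<I(X;Y)$ and write $R^*=R^{(I)}(I_Y)>0$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $p(x,y)$ and $I_Y$.

## 2 Problem Setting

We use the rate information codes of [6], with messages written in bits.

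**Definition 1 (Code and Gap).** *A code consists of maps $f:\mathcal X^n\to\{0,1\}^N$ and $g:\{0,1\}^N\to\hat{\mathcal X}^n$, where $\hat{\mathcal X}$ is any finite set. Put $M=f(X^n)$ and $\hat X^n=g(M)$. The $Y$-information of the code is $\frac1n\sum_i I(\hat X_i;Y_i)$. The code is* admissible *if this is at least $I_Y$, and its* gap *is then $N/n-R^*$.*

**Definition 2 (Instability).** *Let $A\subseteq\{1,\dots,n\}$ contain each index independently with probability $\eta$. Obtain $X'^n$ from $X^n$ by replacing the symbols in $A$ with fresh independent samples, and put $M'=f(X'^n)$. The* instability *of the code is $H(M'|M)/n$. Its infimum over admissible codes of any length with gap at most $\epsilon$ is denoted $\chi(\epsilon,\eta)$.*

One coordinate $(X,X')$ of this pair has the law $p(x)p(x')K(x,x')$, where
$$K(x,x')=\eta+(1-\eta)\frac{\mathbf 1\{x=x'\}}{p(x)}\le\frac1{p_{\min}} .$$

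We describe a channel from $X$ to $T$ by the law $\rho$ of its posterior $P(X=\cdot\,|T)$. This is a probability measure on the simplex with mean $p$. Conversely, any such $\rho$ defines a channel that maps $x$ to a posterior $\mu$ with law $\mu(x)\rho(d\mu)/p(x)$. Let $\mathcal P$ be the set of these measures.

Feed $X$ and $X'$ to independent copies of the channel, with outputs $T$ and $T'$, and put
$$a(\rho)=I(X;T),\qquad b(\rho)=I(Y;T),\qquad e(\rho,\eta)=I(X';T'|T)=I(X;T)-I(T;T').$$
A *time-shared channel* is a probability measure $\Pi$ on $\mathcal P$. Equivalently, a variable $Z$ independent of the source selects the channel used for both $X$ and $X'$. We extend $a,b,e$ to $\Pi$ by averaging. We call $\Pi$ *optimal* if $a(\Pi)\le R^*$ and $b(\Pi)\ge I_Y$, and *finite* if $Z$ and $T$ take finitely many values.

**Definition 3 (Two-Draw Function).**
$$\kappa(\eta)=\min_{\Pi\ \mathrm{optimal}}e(\Pi,\eta)=R^*-\max_{\Pi\ \mathrm{optimal}}I(T;T'|Z),\qquad 0\le\eta\le1 .$$

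**Lemma 1.** *The minimum is attained and $\kappa$ is continuous. Every $\Pi$ can be approximated in $a,b,e$ by finite ones. Moreover, there is a function $\omega_1$, with $\omega_1(\lambda)\to0$ as $\lambda\to0$, such that for all $\eta$*
$$a(\Pi)\le R^*+\lambda,\quad b(\Pi)\ge I_Y\quad\Longrightarrow\quad e(\Pi,\eta)\ge\kappa(\eta)-\omega_1(\lambda).$$

*Proof.* Both $\mathcal P$ and the set of all $\Pi$ are weakly compact. The functions $a$ and $b$ are integrals of continuous functions of the posterior. Also
$$I(T;T')=\iint k\log k\ \rho(d\mu)\rho(d\mu'),\qquad k=\sum_{x,x'}K(x,x')\mu(x)\mu'(x'),$$
so $e$ is jointly continuous. The optimal $\Pi$ form a nonempty compact set, which gives the first claim.

For the second, approximate $\Pi$ by a finitely supported measure. In each $\rho$ of its support, collapse the cells of a fine partition of the simplex to their barycenters.

If the last claim failed, there would be $\Pi_j,\eta_j$ satisfying its hypothesis with $\lambda_j\to0$, and with $e(\Pi_j,\eta_j)\le\kappa(\eta_j)-\delta$ for a fixed $\delta>0$. A limit point would be optimal and would contradict the definition of $\kappa$. □

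## 3 Relation to Distributed Coding and Update-Efficient Coding

The closest earlier work is in distributed source coding. Wagner, Kelly and Altuğ [16] showed that the Berger–Tung scheme is suboptimal for sources with an exact or nearly exact common component. Shirani and Pradhan [13] showed that long quantizers drawn from single-letter random ensembles lose the correlation between nearly equal inputs. They pointed out the resulting tension between preserving correlation and point-to-point optimality. Theorem 1 shows that this tension affects all codes, and computes the loss exactly.

Montanari and Mossel [10] studied lossless compression in which a small change of the data causes a small change of the codeword. Mazumdar, Chandar and Wornell [8] studied this property, update-efficiency, for channel codes and raised it for lossy source codes. Lossy block codes of length $k$ have redundancy of order $\log k/k$ [19]. That converse does not cover encoders whose dependencies overlap or adapt to the data. We know of no earlier lower bound on update cost that holds for all lossy encoders and diverges as the gap vanishes.

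Hard clusterings are the subject of the deterministic IB [14], and their time sharing is optimal for causal source codes [11]. Bruno and Vaccaro [3] proved that *computing* the IB-curve is NP-hard. Our question is different, since the distribution is fixed and the cost is that of *running* the encoder.

Two ideas in our proofs come from elsewhere. It is known that good lossy codes imitate the optimal test channel [17]. Controlling dependence by revealing a random set of coordinates is in the spirit of Montanari's pinning lemma [9]. The passage from sensitivity to circuit lower bounds is also standard; see [18] for a recent use.

## 4 The Coding Theorem for Instability

**Theorem 1.** *There is a function $\omega$, depending only on $p(x,y)$ and $I_Y$, with $\omega(\lambda)\to0$ as $\lambda\to0$, such that for all $\epsilon>0$ and $0<\eta\le1$*
$$\kappa(\eta)-\omega(\epsilon/\eta)\ \le\ \chi(\epsilon,\eta)\ \le\ \kappa(\eta).$$

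The error depends only on the ratio $\epsilon/\eta$. This is what allows us to take the noise as small as the gap.

### 4.1 The Two-Draw Function Lower Bounds the Instability

Fix an admissible code with gap at most $\epsilon$, and put $\lambda=\epsilon/\eta$. For each $i$ let
$$Z_i=\big(A\setminus\{i\},\ (X_j)_{j\notin A\cup\{i\}}\big),\qquad \sigma_i=I(X_i;Z_i|M).$$
Thus $Z_i$ holds the unperturbed data away from position $i$. For small $\eta$ this is almost the whole sample, yet it adds little to what $M$ says about $X_i$.

**Lemma 2.** *Let $\Delta=\sum_iH(X_i|M)-H(X^n|M)$. Then $\Delta\le n\epsilon$ and $\frac1n\sum_i\sigma_i\le\lambda$.*

*Proof.* As in the converse of [6], convexity and monotonicity give
$$\sum_iI(X_i;M)\ge\sum_iR^{(I)}\big(I(\hat X_i;Y_i)\big)\ge nR^*.$$
The $X_i$ are independent, so $\Delta=I(X^n;M)-\sum_iI(X_i;M)\le N-nR^*\le n\epsilon$.

For a fixed set $A$,
$$H(X^n|M)\le\sum_{j\notin A}H(X_j|M)+\sum_{i\in A}H(X_i|M,X_{A^c}),$$
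that is, $\sum_{i\in A}I(X_i;X_{A^c}|M)\le\Delta$. The event $i\in A$ is independent of $A\setminus\{i\}$, so averaging over $A$ gives $\eta\sum_i\sigma_i\le\Delta$. □

The variable $Z_i$ is independent of $(X_i,Y_i,X'_i)$. Given $(Z_i,X_i,X_i')=(z,x,x')$, the remaining symbols of $X^n$ are independent of those of $X'^n$. Hence $M$ and $M'$ are conditionally independent, with laws $P_i(\cdot|x,z)$ and $P_i(\cdot|x',z)$ for the same kernel $P_i$.

The code therefore defines a time-shared channel $\Pi_f$: choose $i$ uniformly, and let $Z=(i,Z_i)$ and $T=M$. By lemma 2,
$$a(\Pi_f)=\frac1n\sum_i\big(I(X_i;M)+\sigma_i\big)\le R^*+2\lambda,\qquad b(\Pi_f)=\frac1n\sum_iI(Y_i;M,Z_i)\ge I_Y. \tag{1}$$
Lemma 1 now gives
$$\frac1n\sum_iI(X'_i;M'|M,Z_i)=e(\Pi_f,\eta)\ge\kappa(\eta)-\omega_1(2\lambda). \tag{2}$$

It remains to remove $Z_i$. Let $\varphi$ be a concave non-decreasing modulus of continuity, in $\ell_1$, of the entropy on distributions over $\mathcal X$.

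**Lemma 3.** $I(X_i';M'|M)\ge I(X'_i;M'|M,Z_i)-\varphi\big(8\sqrt{2\sigma_i}/p_{\min}\big)$.

*Proof.* Let $\mu_m$ and $\mu_{m,z}$ be the posteriors of $X_i$ given $M=m$ and given $(M,Z_i)=(m,z)$. By Pinsker's inequality,
$$E\|\mu_{M,Z_i}-\mu_M\|\le\sqrt{2\sigma_i}. \tag{3}$$
By Bayes' rule, the law of $(Z_i,M,M',X_i,X'_i)$ is $P(z)P(m|z)P(m'|z)\,w(x,x')$, where
$$w(x,x')=K(x,x')\,\mu_{m,z}(x)\,\mu_{m',z}(x').$$
So the posterior of $(X_i,X_i')$ given $(z,m,m')$ is $w/\|w\|$.

Define $\tilde w$ in the same way from $\mu_m$ and $\mu_{m'}$. It does not depend on $z$, and it is nonzero whenever $w$ is. We have
$$\|w\|\cdot\Big\|\frac w{\|w\|}-\frac{\tilde w}{\|\tilde w\|}\Big\|\le2\|w-\tilde w\|\le\frac2{p_{\min}}\big(\|\mu_{m,z}-\mu_m\|+\|\mu_{m',z}-\mu_{m'}\|\big).$$
Sum this against $P(z)P(m|z)P(m'|z)$ and use (3). The posterior $\nu$ of $X_i'$ given $(M,M',Z_i)$ is then within expected distance $\gamma=4\sqrt{2\sigma_i}/p_{\min}$ of a function of $(M,M')$. By Jensen's inequality, $\bar\nu=E[\nu|M,M']$ is within expected distance $\gamma$ of the same function. Hence $E\|\nu-\bar\nu\|\le2\gamma$, and
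$$H(X'_i|M,M')\le H(X_i'|M,M',Z_i)+\varphi(2\gamma).$$
Together with $H(X'_i|M)\ge H(X_i'|M,Z_i)$ this proves the lemma. □

*Proof (Lower bound in theorem 1).* The quantity $\Delta$ is the expected KL-divergence between $P(X^n|M)$ and the product of its marginals. The sequence $X'^n$ comes from $X^n$ through a memoryless channel. Data processing therefore gives $\sum_iH(X_i'|M)-H(X'^n|M)\le\Delta$, and so
$$H(M'|M)\ge H(X'^n|M)-H(X'^n|M,M')\ge\sum_iI(X_i';M'|M)-n\epsilon .$$
Apply lemma 3, then (2), lemma 2 and concavity. Since $\epsilon\le\lambda$, we get the bound with
$$\omega(\lambda)=\omega_1(2\lambda)+\varphi\big(8\sqrt{2\lambda}/p_{\min}\big)+\lambda .\qquad\square$$

### 4.2 Achievability of the Two-Draw Function

Small losses of accuracy can be repaired cheaply.

**Lemma 4.** *A code with $Y$-information at least $I_Y-\delta$, for small $\delta>0$, becomes admissible after time sharing with an $O(\delta)$ fraction of samples stored verbatim. This adds $O(\delta)$ to its rate and to its instability.*

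*Proof.* A verbatim sample costs $\lceil\log|\mathcal X|\rceil$ bits and has $Y$-information $I(X;Y)$. A fraction $\delta/(I(X;Y)-I_Y)$ is enough. □

We use the strong functional representation lemma [7]. For finite variables $(S,T)$ it provides a variable $U$ independent of $S$, and a function $G$, such that $(S,G(S,U))$ has the law of $(S,T)$ and
$$H(G(S,U)|U)\le I(S;T)+\log(I(S;T)+1)+4 .$$

*Proof (Achievability in theorem 1).* By lemmas 1 and 4 and time sharing, it is enough to treat one finite channel $\rho$. We must build codes whose rate, $Y$-information and instability are asymptotically as good as $a(\rho)$, $b(\rho)$ and $e(\rho,\eta)$.

**One block.** Apply the representation lemma to $k$ independent uses of the channel. Let the seed $\Sigma$ consist of independent copies $U_1,\dots,U_k$ of $U$ and a uniformly random function $\psi:\mathcal X^k\to\{1,\dots,k\}$. The message of a block is
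$$V=(J,T^k),\qquad J=\psi(X^k),\quad T^k=G(X^k,U_J),$$
and its reproduction is $T^k$. The variable $U_J$ has the law of $U$ and is independent of $X^k$. Hence
$$H(V|\Sigma)\le\log k+H(T^k|U_J)\le k\,a(\rho)+o(k),\qquad I(T_i;Y_i|\Sigma)\ge b(\rho).$$

**Instability.** Let $V'=(J',T'^k)$ be the message of $X'^k$. Since $\eta>0$,
$$P(J=J')\le P(X^k=X'^k)+1/k\to0 .$$
Take one more independent copy $U_0$. Put $U''=U_{J'}$ if $J\ne J'$ and $U''=U_0$ otherwise, and let $T''^k=G(X'^k,U'')$. By Fano's inequality, $H(T'^k|T''^k)=o(k)$.

The variables $U_J$, $U''$ and $(X^k,X'^k)$ are independent. So $(T^k,T''^k)$ consists of $k$ independent copies of $(T,T')$, and $U''$ is independent of $T^k$. It follows that $I(T''^k;T^k|U'')\ge kI(T;T')$. Therefore
$$H(V'|V,\Sigma)\le H(T''^k|T^k,U'')+o(k)\le k\,a(\rho)-kI(T;T')+o(k)=k\,e(\rho,\eta)+o(k).$$

**A deterministic fixed-length code.** The seed selects one of finitely many maps on $\mathcal X^k$. Use these maps on $m$ blocks, in proportion to their probabilities. Let $M$ be the index of $(V_1,\dots,V_m)$ in a typical set, with one extra index for atypical sequences. As $m\to\infty$ the rate approaches $H(V|\Sigma)/k$, and the $Y$-information drops by $o(1)$. Finally,
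$$H(M'|M)\le H(V'^m|V^m)+H(V^m|M)\le mH(V'|V,\Sigma)+o(m).$$
Letting $k\to\infty$ completes the proof. □

## 5 Properties of the Two-Draw Function

A code has zero instability at $\eta=0$. The function $\kappa$ usually does not vanish there.

**Definition 4 (Hard and Soft Levels).** *A* hard clustering *is a channel in which $T$ is a function of $X$. The level $I_Y$ is* hard *if some time sharing of hard clusterings is optimal, and* soft *otherwise.*

**Lemma 5.** *We have $\kappa(\eta)\ge\kappa(0)$ for all $\eta$, and $\kappa(0)>0$ if and only if $I_Y$ is soft.*

*Proof.* The pair $(T,T')$ at noise $\eta$ is obtained from the pair at noise $0$ by replacing $T'$, with probability $\eta$, by an independent sample. The inequality follows by data processing.

A hard clustering has $e(\rho,0)=0$. Conversely, suppose $e(\rho,0)=0$, and identify outputs with their posteriors. Then $I(X;T'|T)=I(X;T|T')=0$, so the posterior of $X$ given $(T,T')$ equals both $T$ and $T'$. Thus $T=T'$ almost surely. Since they are i.i.d. given $X$, $T$ is a function of $X$. Hence $e(\Pi,0)=0$ exactly when $\Pi$ is supported on hard clusterings. □

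**Lemma 6.** *If $p(x,y)>0$ for all $x,y$, then every level $0<I_Y<I(X;Y)$ is soft.*

*Proof.* Let $\beta<\infty$ be a slope of $R^{(I)}$ at $I_Y$. Suppose a time sharing of hard clusterings is optimal, and include $Z$ in its output $T$. Then $T$ minimizes $I(X;T)-\beta I(Y;T)$.

Since $I_Y>0$, some $t$ with $p(t)>0$ has $p(x,t)=0$ for some $x$. Move mass $\delta$ to $(x,t)$ from a pair $(x,t')$ of positive probability. This lowers $I(X;T)$ by $\delta\log(1/\delta)-O(\delta)$. All the probabilities $p(y,t)$ and $p(y,t')$ are positive, so $I(Y;T)$ changes by $O(\delta)$. For small $\delta$ this contradicts minimality. □

**Corollary 1 (Chaos).** *Let $I_Y$ be soft. There are $c_0,\theta_0>0$ such that the following holds for all $0<\eta\le1$. For every admissible code with gap at most $c_0\eta$, the expected fraction $\theta$ of bits in which $M$ and $M'$ differ is at least $\theta_0$.*

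*Proof.* Choose $c_0\le1$ with $\omega(c_0)\le\kappa(0)/2$. By theorem 1, lemma 5 and concavity of $h_2$,
$$n\kappa(0)/2\le H(M'|M)\le Nh_2(\theta)\le n(R^*+1)h_2(\theta).\qquad\square$$

When the optimal clustering is unique, we can say exactly what happens to each sample. Let $\mu^i_m=P(X_i=\cdot\,|M=m)$.

**Theorem 2.** *Let $\beta$ be a slope of $R^{(I)}$ at $I_Y$, and suppose $a-\beta b$ has a unique minimizer $\rho^*\in\mathcal P$. Then $\kappa(\eta)=e(\rho^*,\eta)$. Take any sequence of admissible codes with gaps at most $\epsilon$, and noise levels $\eta$, such that $\eta\to0$ and $\epsilon/\eta\to0$. For a uniform index $i$,*
$$(X_i,\ \mu^i_M,\ \mu^i_{M'})\ \longrightarrow\ (X,T,T')\quad\text{in law},$$
*where $T,T'$ are conditionally independent outputs of $\rho^*$ on the same input $X$.*

*Proof.* The minimum of $a-\beta b$ is $R^*-\beta I_Y$. Every optimal $\Pi$ attains it on average, so it is the point mass at $\rho^*$. This gives the first claim.

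By (1), the average of $a-\beta b$ under $\Pi_f$ exceeds the minimum by at most $2\epsilon/\eta$. By compactness, $\Pi_f$ converges to that point mass. Given $Z=(i,z)$, with channel $\rho_{i,z}$, the law of $(X_i,X_i',\mu_{M,z},\mu_{M',z})$ is
$$K(x,x')\,\mu(x)\mu'(x')\,\rho_{i,z}(d\mu)\,\rho_{i,z}(d\mu').$$
This is continuous in the channel and in $\eta$, so the claim holds for these posteriors. By (3) and lemma 2, their average distance from $\mu^i_M$ and $\mu^i_{M'}$ is at most $\sqrt{2\epsilon/\eta}$. □

## 6 Information Bottleneck and Bounded Computation

**Definition 5 (Update Cost).** *The* update cost *of an encoder is the expected number of bits of $M$ that change when one uniformly chosen sample is resampled. Let $\epsilon(s)$ be the infimum of the gap over admissible codes with update cost at most $s$.*

**Theorem 3.** *For all sufficiently large $s$,*
$$\frac cs\le\epsilon(s)\le\frac{C\log s}s\quad\text{if $I_Y$ is soft},\qquad\qquad\epsilon(s)\le2^{-cs}\quad\text{if $I_Y$ is hard}.$$

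### 6.1 Lower Bounds

*Proof (Lower bound in theorem 3).* Resample the positions of $A$ one at a time. The sequence is i.i.d. before each step, so the expected number of changed bits is at most $\eta ns$. Since $N\ge nR^*$, this gives $\theta\le\eta s/R^*$. For $\eta=\theta_0R^*/(2s)$ we have $\theta<\theta_0$. By corollary 1 the gap exceeds $c_0\eta$. □

**Corollary 2.** *Let $I_Y$ be soft, and consider an admissible code of any length, with any decoder. Its gap is at least*

1. *$c/k$, if each bit of $M$ is computed by a decision tree that reads at most $k$ samples;*
2. *$c/(C\log S)^{L-1}$, if each bit is computed by an unbounded fan-in AND/OR circuit of depth $L\ge2$ and size $S\ge2$, whose inputs are tests on single samples;*
3. *$c/k^2$, if each bit is a function of $k$ threshold units $\mathbf 1\{\sum_i\alpha_i(X_i)\ge0\}$, with arbitrary real functions $\alpha_i$.*

*In particular, a single layer of threshold units cannot approach the curve, however wide it is.*

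*Proof.* We reduce to uniform bits, as in [1]. Draw two independent samples for each position, and let a uniform bit select one of them as $X_i$. Flipping each selector with probability $\eta\le1/2$ produces $X'^n$.

Fix the $2n$ samples. Each bit of $M$ is now a function of the selectors, of the same kind as before. It changes with probability at most $\eta$ times its total influence. The total influence is at most $k$ for a decision tree of depth $k$, and at most $(C\log S)^{L-1}$ for the circuits [2]. A threshold function changes with probability at most $C\sqrt\eta$ [12], so a function of $k$ of them changes with probability at most $Ck\sqrt\eta$.

In each case an $\eta$ of the stated order gives $\theta<\theta_0$, and corollary 1 applies. □

### 6.2 Upper Bounds

We need a sparse hashing lemma, proved by Gallager's method [5].

**Lemma 7.** *For each $B\ge1$ there is $c_B>0$ with the following property. Let $V$ take values in $\{0,1\}^w$ with $w\ge1$, let $H_0\ge\max(H(V),w/B)$, let $r\ge1/c_B$ be an integer, and put $\delta=2^{-c_Br}$. For large $m$, one can map $m$ independent copies of $V$ to $\lceil mH_0(1+\delta)\rceil$ bits, each depending on at most $r$ copies, so that a decoder errs on an expected fraction at most $\delta$ of the copies.*

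*Proof.* Let each output bit be an independent, uniformly random Boolean function of $r$ independently chosen uniform positions. Two sequences that differ in a fraction $\tau$ of the positions agree on one bit with probability at most $(1+e^{-\tau r})/2$.

Take a set of at most $2^{mH_0(1+\delta/2)}$ sequences whose probability tends to one. The decoder outputs any member with the correct hash. It is enough to show that, with probability tending to one, no member at distance $\tau\ge\delta/2$ from the true sequence has its hash.

Choose $\tau_0<1/2$ with $B(h_2(\tau_0)+\tau_0)\le1/4$. Choose $c_B\le1/(20B)$ so small that $8e^{-\tau_0r}<\delta$ for all $r\ge1/c_B$.

For $\tau\ge\tau_0$, the logarithm of the expected number of collisions is at most
$$mH_0\big[(1+\delta/2)-(1+\delta)(1-2e^{-\tau_0r})\big],$$
and the bracket is negative.

For $\delta/2\le\tau<\tau_0$, there are at most $2^{mH_0B(h_2(\tau)+\tau)}$ sequences at distance $\tau$. Each collides with probability at most $2^{-mH_0\min(1,\tau r)/2}$. We have $B(h_2(\tau)+\tau)\le1/4$, and also
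$$B(h_2(\tau)+\tau)\le B\tau\log(2e/\tau)\le B\tau(c_Br+4)\le\tau r/4 .$$
So each of these at most $m$ distances contributes at most $2^{-mH_0\min(1,\delta r/2)/4}$. The total tends to zero, and some fixed choice of hash works. □

*Proof (Upper bounds in theorem 3).* If bit $j$ depends on $\ell_j$ samples, the update cost is at most $\frac1n\sum_j\ell_j$.

**Hard levels.** Apply lemma 7 to each non-constant clustering in the optimal time sharing, with $H_0$ equal to its entropy. The rate is $R^*+O(\delta)$. By Fano's inequality, the decoding errors cost $O(\delta\log(1/\delta))$ in $Y$-information. After lemma 4, the gap is at most $2^{-cr}$ for large $r$, and the update cost is $O(r)$.

**Any level.** Let $W$ be a finite optimal channel, and split the data into blocks of length $k$. Consider a block whose type $q$ satisfies $\|q-p\|\le k^{-2/5}$. Choose a joint type with marginal $q$ within $O(1/k)$ of $q(x)W(t|x)$. By type covering [4], there is a list of $2^{kI(q,W)+O(\log k)}$ words such that every block of type $q$ has this joint type with one of them. Describe the block by its type and the index of such a word, in
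$$\Lambda=\lceil kI(q,W)+C\log k\rceil\ \text{ bits}.$$

Put $u=\lceil k^{2/3}\rceil$ and $v=\lfloor kR^*\rfloor-u$. The function $I(\cdot,W)$ is Lipschitz near $p$, so $v\le\Lambda\le v+2u$ for large $k$. The remaining blocks have probability $O(k^{-2})$, and we describe them by $\Lambda=v$ zeros. Concavity of $I(\cdot,W)$ gives $E\Lambda\le kR^*+O(\log k)$.

Pad each description with zeros to length $v+2u$, and store its first $v$ bits directly. The other $2u$ bits form a variable $V$ with
$$H(V)\le H(\Lambda)+E[\Lambda-v]\le u+C\log k=:H_0 .$$
Compress these tails by lemma 7, with $B=2$ and $r=O(\log k)$ chosen so that $\delta\le k^{-2}$. The rate is $R^*+O(\log k/k)$. The update cost is $O(v+H_0r)=O(k)$.

Averaged over $i$, the law of $(X_i,\hat X_i)$ is within $O(1/k)$ of $p(x)W(t|x)$. Mutual information is convex in the channel, so the $Y$-information is at least $I_Y-O(\log k/k)$. Lemma 4 finishes the proof. □

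In the last construction each bit depends on $\ell=O(k\log k)$ samples, and the gap is $O(\log^2\ell/\ell)$. Such a bit has a decision tree of depth $\ell$ and a depth-two circuit of size $2^{O(\ell)}$. So part 1 of corollary 2 is tight up to a factor $\log^2k$, and part 2 with $L=2$ up to a factor $(\log\log S)^2$.

These codes also have $\theta\to0$ when $\eta=o(\epsilon/\log(1/\epsilon))$. Corollary 1 therefore locates the onset of unavoidable chaos up to one logarithm.

## 7 Chaos in Rate-Distortion Codes

Let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ be a distortion measure on finite alphabets. Put $D_{\min}=E\min_{\hat x}d(X,\hat x)$ and $D_{\max}=\min_{\hat x}Ed(X,\hat x)$. Call a code admissible if its expected distortion per symbol is at most $D$, and measure its gap from $R^*=R(D)$. In the single-letter definitions replace $I_Y$ by $-D$, and $b$ by
$$b(\rho)=-\int\min_{\hat x}\sum_x\mu(x)d(x,\hat x)\ \rho(d\mu).$$

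**Theorem 4.** *Every level $D_{\min}<D<D_{\max}$ is soft, and theorems 1–3 and corollaries 1–2 hold for it, with constants depending on $p,d,D$.*

*Proof.* The proofs used only the following facts about accuracy, and each holds here.

- The function $b$ is continuous and does not decrease when $T$ is refined. This gives lemma 1 and (1).
- The curve is convex and monotone, and $R^*>0$. This gives lemma 2 and a finite slope $\beta$.
- A verbatim sample does strictly better than the target, as $D_{\min}<D$. This gives lemma 4.
- Changing the joint law of $(X,\hat X)$ by $\delta$ changes the distortion by $O(\delta)$.

In the constructions, the decoder maps each cluster to its best reproduction letter, and the last fact controls the errors. With these letters held fixed, it also gives lemma 6. There the condition $D<D_{\max}$ ensures that some clustering is non-constant. □

For example, take fair bits with Hamming distortion $0<D<1/2$. The function $1-h_2(\mu)+\beta\min(\mu,1-\mu)$, with $\beta=\log\frac{1-D}D$, is minimized only at $D$ and $1-D$. So the minimizer in theorem 2 is unique, and
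$$\kappa(0)=h_2\big(2D(1-D)\big)-h_2(D).$$
A code within $\epsilon$ of $1-h_2(D)$ must rewrite $\Omega(1/\epsilon)$ bits per resampled source bit on average, and hence also in the worst case. On average $O(\epsilon^{-1}\log(1/\epsilon))$ bits suffice. This determines the average update-efficiency of lossy coding, in the setting raised in [8], up to a logarithmic factor.

## 8 Conclusions and Further Research

We found the exact price, in stability, of approaching the IB-curve. At vanishing noise it is positive precisely when the optimum requires soft clustering. The same distinction governs update cost: the gap decays exponentially at hard levels and only as $s^{-1+o(1)}$ at soft ones. At soft levels this answers the question of [6] on bounded computation, up to logarithmic factors, for local encoders, decision trees, depth-two circuits and bounded update cost.

Our method gives no bound for general polynomial-size circuits, which can be chaotic. Three further questions remain open. (i) Is the factor $\log s$ in theorem 3 necessary when $p(x,y)>0$? (ii) Is the exponent $L-1$ in corollary 2 tight for $L>2$? (iii) What is the exact curve attained by one layer of threshold units?
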